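\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\risk}{\mathcal{L}}
\newcommand{\ball}{\mathcal{B}_2}
\newcommand{\xt}{\tilde x}
\newcommand{\eps}{\varepsilon}

\title{Two-layer Convex Programs Learn Deep Networks:\\ Depth-independent and Near-optimal Guarantees for Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a single convex program for two-layer ReLU networks learns norm-bounded networks of every depth and width, under every distribution on unit vectors in $\R^d$ and with arbitrary labels. Let $B$ bound $\|W_1\|_F\|W_2\|_F\prod_{l\ge3}\|W_l\|_2$, a quantity controlled by weight decay. The program attains excess risk $\eps$ in time $\mathrm{poly}(d)\exp(\tilde O(B/\eps))$. This rate was known for one hidden layer, but the exponent in that analysis grows like $\eps^{-h}$ for $h$ hidden layers. Our exponent is optimal up to logarithmic factors, since every algorithm needs $\exp(\Omega(B/\eps))$ samples for this class. The main step is an approximation theorem: every such network is uniformly within $\eps$ of a polynomial of degree $\tilde O(B/\eps)$. Up to logarithms, a single neuron already requires this degree.
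\end{abstract}

\section{Introduction}

In this paper, we determine the cost of learning norm-bounded deep networks without distributional assumptions, up to logarithmic factors in the exponent. The cost does not grow with depth or width. It is attained by the randomly subsampled convex program that Pilanci and Ergen \cite{PE} proposed for two-layer networks. Our analysis rests on a general principle: a function that can be estimated from noisy linear measurements of total precision $J$ is close to a polynomial of degree about $\sqrt J$.

\subsection{Related work and overview}

Pilanci and Ergen \cite{PE} reformulated two-layer ReLU training with weight decay as a finite convex program, and suggested approximating it by sampling activation patterns. They raised further architectures and generalization as open directions. Exact formulations for deeper models were later obtained for parallel architectures, while standard deep networks can have a duality gap \cite{EP,WEP}. Already for two layers, training to small relative error is NP-hard \cite{WP}. The sampled program has a relative error guarantee on Gaussian data \cite{KP}. We ask how large it must be to predict as well as the best \emph{deep} network on \emph{arbitrary} data.

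Guarantees of this type come from polynomial approximation, following Shalev-Shwartz, Shamir and Sridharan \cite{SSS}. Zhang, Lee and Jordan \cite{ZLJ} treated deep networks with smooth activations, and Goel, Kanade, Klivans and Thaler \cite{GKKT} treated ReLU networks. Both expand each activation separately, so the cost compounds from layer to layer. Other results for deep networks restrict the input distribution, for instance to a Gaussian \cite{CKM}, or bound the sample complexity without addressing computation \cite{GRS}.

Consider a network with $L\ge2$ layers of arbitrary widths,
\begin{equation}\label{eq:net}
h_0=x,\qquad h_l=\phi(W_lh_{l-1}+b_l)\quad(1\le l<L),\qquad f(x)=W_Lh_{L-1}+b_L\in\R .
\end{equation}
The activation $\phi$ acts entrywise and is $1$-Lipschitz, for example $\phi(t)=(t)_+$. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, $\ball$ for the unit ball of $\R^d$, and $\xt=(x,1)\in\R^{d+1}$. The letters $c,C$ denote positive absolute constants. Define
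\begin{equation}\label{eq:B}
B(f):=\|W_1\|_F\|W_2\|_F\prod_{l=3}^L\|W_l\|_2\;\le\;\prod_{l=1}^L\|W_l\|_F\;\le\;\Big(\frac1L\sum_{l=1}^L\|W_l\|_F^2\Big)^{L/2}.
\end{equation}
Thus a bound on the weight decay penalty bounds $B(f)$.

Our upper bounds hold for a larger class. Let $\F_B$ consist of all functions
\begin{equation}\label{eq:class}
f(x)=g\Big(\sum_{j=1}^m a_j\,\phi_j(w_j^Tx)\Big),\qquad \sum_{j=1}^m\|a_j\|_2\|w_j\|_2\le B,\qquad |f(0)|\le B,
\end{equation}
where $m$ and $q$ are arbitrary, $a_j\in\R^q$, and $\phi_j:\R\to\R$ and $g:\R^q\to\R$ are $1$-Lipschitz. This class contains every network \eqref{eq:net} with $B(f)\le B$ and $|f(0)|\le B$. Indeed, $f$ is a $\Lambda$-Lipschitz function of $W_2h_1$ with $\Lambda=\prod_{l\ge3}\|W_l\|_2$. Take the $w_j$ to be the rows of $W_1$ and the $a_j$ to be the columns of $\Lambda W_2$, and apply the Cauchy--Schwarz inequality.

We observe $n$ independent copies of a pair $(x,y)$ with $\|x\|_2=1$. Inputs in $\ball$ reduce to this case by appending one coordinate. The loss $\ell(t,y)$ is convex and $1$-Lipschitz in $t$, with $\E|\ell(0,y)|<\infty$, and the risk is $\risk(f)=\E\,\ell(f(x),y)$. The goal is to find a predictor $\hat f$, not necessarily in $\F_B$, with
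\begin{equation}\label{eq:goal}
\risk(\hat f)\le\inf_{f\in\F_B}\risk(f)+\eps .
\end{equation}
Throughout, $\kappa:=B/\eps\ge2$.

For ReLU networks with one hidden layer, the algorithm of \cite{GKKT} takes time $\mathrm{poly}(d)\exp(O(\kappa))$. With $h$ hidden layers the degrees multiply, and its exponent grows like $\eps^{-h}$. The best depth-independent bound that we know of is $\exp(\tilde O(\kappa^2))$. It follows by projecting the data on $O(\kappa^2)$ principal components and fitting a Lipschitz function. That argument uses only the Frobenius norm of $W_1$, and under this assumption alone the exponent $\kappa^2$ is necessary \cite{MS}. We show that the Frobenius norm of one more layer brings the exponent down to $\tilde O(\kappa)$, whatever follows that layer.

\section{Polynomial Approximation of Deep Networks}\label{sec:approx}

Our main technical result is the following.

\begin{theorem}\label{thm:approx}
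For every $\kappa=B/\eps\ge2$ there is an even integer $N=N(\kappa)$, with $40\le N\le C\kappa\log^{3/2}\kappa$, such that the following holds in every dimension $d$. For each $f\in\F_B$ there is a tensor $\Theta\in(\R^{d+1})^{\otimes N}$ with
\[
\sup_{x\in\ball}\big|f(x)-\langle\Theta,\xt^{\otimes N}\rangle\big|\le\eps,\qquad\|\Theta\|_F\le2Be^{N/6}.
\]
\end{theorem}

By Bernstein's theorem \cite{Ber}, a polynomial of degree $N$ has error at least $c/N$ in approximating $|t|$ on $[-1,1]$. Hence the single neuron $B(x_1)_+$ already requires degree $c\kappa$.

The proof passes through a statistical notion. A \emph{sketch} of a map $z:\ball\to\R^q$ is a random pair $(A,\Phi)$ that takes finitely many values. Here $A$ is a matrix with $d$ columns and $\Phi$ is a measurable map into $\R^q$. The output of the sketch at $x$ is
\[
\hat z(x)=\Phi(Ax+\zeta),
\]
where $\zeta$ is an independent standard Gaussian vector. The sketch has \emph{error} $\tau$ if $\E\|\hat z(x)-z(x)\|_2^2\le\tau^2$ for every $x\in\ball$. It has \emph{cost} $J$ if $\|A\|_F^2\le J$ always. Three facts are immediate.
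\begin{itemize}
\item[(S1)] If $\|w\|_2\le1$, then $w^Tx$ has a sketch of error $\tau$ and cost $\tau^{-2}$. Take $A=w^T/\tau$ and $\Phi(t)=\tau t$.
\item[(S2)] Composing with a $1$-Lipschitz map preserves the error and the cost.
\item[(S3)] Running several sketches side by side stacks their matrices and adds their costs.
\end{itemize}

The first lemma says that a vector-valued average of any number of functions costs little more than one of them.

\begin{lemma}\label{lem:multi}
Let $K\ge1$ be an integer and let $f_1,\dots,f_m:\ball\to[-1,1]$. Suppose that each $f_j$ has, for each $k=1,\dots,K$, a sketch of error $2^{-k}$ and cost $\Gamma4^k$. Let $\pi$ be a probability vector and let $\|a_j\|_2\le1$. Then $z=\sum_j\pi_ja_jf_j$ has a sketch of error $2^{1-K}$ and cost $4K^2\Gamma4^K$.
\end{lemma}

The second lemma turns a sketch into a polynomial. It requires no regularity of $\Phi$, and it does not depend on the number of measurements.

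\begin{lemma}\label{lem:smooth}
Let $A\in\R^{p\times d}$ with $\|A\|_F\le\rho$, let $\Phi:\R^p\to[-1,1]$ be measurable, and let $\eta\in(0,1)$. Let $s$ be an integer with
$s\ge\max\{12\rho\sqrt{\ln(2/\eta)},\,\log_2(1/\eta)\}$. Then there is a real tensor $\Theta$ of order $2s$ such that
\[
\sup_{x\in\ball}\big|\E\,\Phi(Ax+\zeta)-\langle\Theta,\xt^{\otimes 2s}\rangle\big|\le3\eta,\qquad\|\Theta\|_F\le e^{s/3}.
\]
\end{lemma}

Lemma \ref{lem:multi} combines the Maurey--Barron sampling of neurons \cite{Bar} with multilevel Monte Carlo \cite{Hei,Gil}. Lemma \ref{lem:smooth} is modeled on quantum gradient estimation \cite{Jor,GAW,Hug}, seen through the polynomial method \cite{BBC}. We prove both directly in Section \ref{sec:proof}, without using any result from quantum computing.

\subsection{A geometric view: square roots of densities}

The quantity $\E\,\Phi(Ax+\zeta)$ is linear in the density of $Ax+\zeta$. It is therefore a bounded quadratic form in the \emph{square root} of that density, which is a unit vector in a Hilbert space. In Fourier coordinates this vector is a plane wave $e^{-i\omega^Tx}$ whose frequency $\omega$ is a Gaussian combination of the rows of $A$. The random signs cancel, so $\|\omega\|_2$ is typically of order $\|A\|_F$ at most. Such a wave is approximated on $\ball$ by a polynomial of degree $O(\|A\|_F)$. This is why cost $J$ gives degree about $\sqrt J$.

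It remains to estimate the second-layer vector cheaply. Take $B=1$. Sampling $\eps^{-2}$ neurons and measuring each to accuracy $\eps$ costs $\eps^{-4}$, which only gives degree $\eps^{-2}$. However, refining a measurement from accuracy $2\tau$ to accuracy $\tau$ changes the output of a neuron by $O(\tau)$. It suffices to refine about $(\tau/\eps)^2$ neurons, at cost $\tau^{-2}$ each. Every scale then costs about $\eps^{-2}$. The remaining layers are absorbed into $\Phi$ and cost nothing.

\section{A Single Convex Program for All Depths}\label{sec:program}

Let $X\in\R^{n\times(d+1)}$ have rows $\xt_1^T,\dots,\xt_n^T$. Draw $u_1,\dots,u_P$ independently from $\mathcal N(0,I_{d+1})$ and put $D_i=\mathrm{Diag}(1[Xu_i\ge0])$. We use the sampled program of \cite{PE}, with the regularizer written as a constraint:
\begin{equation}\label{eq:prog}
\begin{aligned}
\min_{\{v_i,v_i'\}_{i=1}^P}\quad&\frac1n\sum_{t=1}^n\ell\Big(\Big[\sum_{i=1}^PD_iX(v_i-v_i')\Big]_t,\;y_t\Big)\\
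\text{s.t.}\quad&\sum_{i=1}^P\big(\|v_i\|_2+\|v_i'\|_2\big)\le R,\\
&(2D_i-I_n)Xv_i\ge0,\quad(2D_i-I_n)Xv_i'\ge0\quad\text{for all } i .
\end{aligned}
\end{equation}
A feasible point defines the two-layer ReLU network
\begin{equation}\label{eq:out}
\hat f(x)=\sum_{i=1}^P\big[(\xt^Tv_i)_+-(\xt^Tv_i')_+\big].
\end{equation}
The cone constraints give $D_iXv_i=(Xv_i)_+$, and likewise for $v_i'$. The objective is therefore the empirical risk of $\hat f$.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $T=\exp(C\kappa\log^{3/2}\kappa)$, where $C$ is a sufficiently large absolute constant. Take
\[
R=TB\sqrt d/\delta,\qquad P\ge T^4/\delta^2,\qquad n\ge d\,T^4/\delta^4 .
\]
For every distribution of $(x,y)$, the following holds with probability at least $1-\delta$. Every feasible point of \eqref{eq:prog} whose objective is within $\eps/6$ of the optimum yields a network \eqref{eq:out} that satisfies \eqref{eq:goal}. In particular, $\risk(\hat f)\le\risk(f)+\eps$ for all networks \eqref{eq:net}, of any depth and width, with $B(f)\le B$ and $|f(0)|\le B$.
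\end{theorem}

\begin{remark}
Program \eqref{eq:prog} has $2P(d+1)$ variables and $2nP$ linear inequalities. For the hinge and absolute losses it is a second order cone program. The proof only compares $\hat f$ with a point at which $v_i$ and $v_i'$ are nonnegative multiples of $u_i$, so it is enough to optimize over such points. This is a convex problem on an $\ell_1$ ball with features bounded by $\sqrt2$, and $O(PR^2/\eps^2)$ projected subgradient steps solve it to accuracy $\eps/6$. The total number of arithmetic operations and loss subgradient evaluations is
\[
\mathrm{poly}(d,1/\delta)\cdot\exp\big(O(\kappa\log^{3/2}\kappa)\big).
\]
\end{remark}

\begin{remark}
The program does not depend on the depth, the widths or the activation of the networks with which it competes. Everything after the second weight matrix enters only through its Lipschitz constant. The program returns a two-layer network of much larger norm, and it does not recover the weights of a deep network.
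\end{remark}

Theorems \ref{thm:approx} and \ref{thm:main} are proved in Section \ref{sec:proof}.

\section{Lower Bounds and Other Norms}\label{sec:ext}

The results of this section are proved in the Appendix.

\subsection{The exponent is optimal}

The next bound applies to all algorithms, whatever their running time. It uses only ReLU networks and noiseless labels.

\begin{theorem}\label{thm:lower}
Let $\ell(t,y)=|t-y|$ and $\kappa\ge C$. Consider the ReLU networks \eqref{eq:net} with $B(f)\le B$ and $f(0)=0$. There is a dimension $d\le\kappa$ in which any algorithm that attains excess risk $\eps$ against this class, with probability at least $7/8$ on every distribution, needs $n\ge e^{c\kappa}$ samples.

If $B(f)$ is replaced by $\|W_1\|_F\prod_{l\ge2}\|W_l\|_2$, then $n\ge e^{c\kappa^2}$ is needed in some dimension $d\le\kappa^2$.
\end{theorem}

Thus, apart from polynomial factors in $d$, the time and the number of samples needed to learn deep ReLU networks with $B(f)\le B$ are both $\exp(\tilde\Theta(B/\eps))$. The second statement shows that Theorem \ref{thm:main} needs both Frobenius norms. For general Lipschitz functions of $W_1x$, that statement is due to Magen and Shamir \cite{MS}.

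\subsection{Frobenius norms in all layers}

If the product of all Frobenius norms is bounded, polynomial sample bounds are available \cite{GRS}, and the obstruction is computational. A statistical query algorithm of tolerance $\tau$ sees the distribution only through expectations of $[-1,1]$-valued functions, each given up to error $\tau$. The standard parity argument \cite{Kea} gives the following.

\begin{proposition}\label{prop:sq}
Let $\ell(t,y)=|t-y|$ and $\kappa\ge C$. Consider the networks \eqref{eq:net} with $\prod_l\|W_l\|_F\le B$ and $|f(0)|\le B$. Put $r=\lfloor\kappa/4\rfloor$ if $\phi(t)=|t|$, and $r=\lfloor(\kappa/40)^{2/3}\rfloor$ if $\phi(t)=(t)_+$. In dimension $r$, a statistical query algorithm of tolerance $2^{-r/4}$ that attains excess risk $\eps$ with probability at least $1/2$ on every distribution needs at least $2^{r/2-2}$ queries.
\end{proposition}

For the absolute value activation, the exponent $\kappa$ is therefore necessary in this model even for the smaller class. For ReLU networks in the smaller class, our bounds leave a gap between $\kappa^{2/3}$ and $\kappa$.

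\subsection{Networks with $\ell_1$ bounded layers}

The method also covers the $\ell_1$ constraints of \cite{ZLJ} with a Euclidean first layer. Let $\mathcal P_0$ be the set of linear forms $w^Tx$ with $\|w\|_2\le1$. Let $\mathcal P_h$ be the set of finite sums $\sum_j\alpha_j\phi_j(f_j)$, where $f_j\in\mathcal P_{h-1}$, $\|\alpha\|_1\le1$, and each $\phi_j$ is $1$-Lipschitz with $\phi_j(0)=0$.

\begin{proposition}\label{prop:path}
Fix $h\ge1$. Theorems \ref{thm:approx} and \ref{thm:main} hold with $\{Bf:f\in\mathcal P_h\}$ in place of $\F_B$ and $C_h\,\kappa\log^{h+1/2}\kappa$ in place of $C\kappa\log^{3/2}\kappa$, where $C_h$ depends only on $h$.
\end{proposition}

Each hidden layer thus multiplies the exponent by $O(\log\kappa)$, whereas composing polynomials multiplies it by order $\kappa$. Multilevel estimators have been applied to nested expectations in a similar way in \cite{SW}.

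\section{Proofs of the Main Results (Theorems \ref{thm:approx} and \ref{thm:main})}\label{sec:proof}

\subsection{Proof of Lemma \ref{lem:multi}}

Fix $x\in\ball$. Let $\hat f_{j,k}$ denote the output at $x$ of the sketch of $f_j$ with error $2^{-k}$. Put $\hat f_{j,0}=0$, which has error $1$ and cost $0$. For $1\le k\le K$, draw an index $j$ from $\pi$, run its sketches at levels $k$ and $k-1$, and form
\[
Y_k=a_j\big(\hat f_{j,k}-\hat f_{j,k-1}\big).
\]
Both sketches estimate $f_j(x)$. By the triangle inequality in $L^2$,
\[
\E\|Y_k\|_2^2\le(2^{-k}+2^{1-k})^2=9\cdot4^{-k}.
\]
Let $\bar Y_k$ be the average of $m_k=3K4^{K-k}$ copies of $Y_k$, with all copies at all levels independent. Set $\hat z=\sum_{k=1}^K\bar Y_k$. The indices and matrices are drawn without reference to $x$, so this is a sketch.

The expectations telescope to $\E\hat z=\sum_j\pi_ja_j\E\hat f_{j,K}$, and hence $\|\E\hat z-z(x)\|_2\le2^{-K}$. By independence,
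\[
\E\|\hat z-\E\hat z\|_2^2\le\sum_{k=1}^K\frac{9\cdot4^{-k}}{m_k}=3\cdot4^{-K}.
\]
The mean squared error is therefore at most $4\cdot4^{-K}$. By (S3), the cost is at most
\[
\sum_{k=1}^Km_k\Gamma(4^k+4^{k-1})=\tfrac{15}4K^2\Gamma4^K .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}

\paragraph{A quadratic form.}
Let $\psi$ be the square root of the standard Gaussian density on $\R^p$, and let $\psi_x=\psi(\cdot-Ax)$. If $M_\Phi$ denotes multiplication by $\Phi$ on $L^2(\R^p)$, then
\[
\E\,\Phi(Ax+\zeta)=\langle\psi_x,M_\Phi\psi_x\rangle .
\]
Since $\psi(t)\propto e^{-\|t\|_2^2/4}$, its unitary Fourier transform is $\hat\psi(\xi)\propto e^{-\|\xi\|_2^2}$. Thus $\hat\psi^2$ is the density of $\nu=\mathcal N(0,I_p/4)$. The map $U\varphi=\hat\varphi/\hat\psi$ is unitary from $L^2(\R^p)$ onto the complex Hilbert space $L^2(\nu)$. It sends $\psi_x$ to the unit vector
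\[
E_x(\xi)=e^{-i\omega^Tx},\qquad\text{where }\omega=A^T\xi .
\]
Consequently
\begin{equation}\label{eq:quad}
\E\,\Phi(Ax+\zeta)=\langle E_x,GE_x\rangle_{L^2(\nu)},
\end{equation}
where $G=UM_\Phi U^*$ is self-adjoint, has norm at most $1$, and does not depend on $x$.

\paragraph{Truncation.}
Under $\nu$, the variable $\|\omega\|_2^2$ has the law of $\sum_j\lambda_jZ_j^2$. Here the $Z_j$ are independent standard Gaussians, $\lambda_j\ge0$, and $\sum_j\lambda_j=\|A\|_F^2/4\le\rho^2/4$. Convexity of the exponential gives
$\E\exp(\|\omega\|_2^2/\rho^2)\le\E\exp(Z_1^2/4)=\sqrt2$. By Markov's inequality and the choice of $s$,
\[
\nu\big(\|\omega\|_2>s/6\big)\le\sqrt2\,e^{-s^2/(36\rho^2)}\le\sqrt2\,(\eta/2)^4 .
\]
Define
\[
F_x(\xi)=1\big[\|\omega\|_2\le s/6\big]\sum_{k=0}^s\frac{(-i\omega^Tx)^k}{k!}.
\]
If $\|\omega\|_2\le s/6$ and $x\in\ball$, Taylor's theorem gives
\[
|E_x(\xi)-F_x(\xi)|\le\frac{(s/6)^{s+1}}{(s+1)!}\le\Big(\frac e6\Big)^{s+1}\le2^{-s-1}\le\frac\eta2 .
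\]
Hence $\|E_x-F_x\|_{L^2(\nu)}^2\le\sqrt2(\eta/2)^4+\eta^2/4\le\eta^2$. It follows that
\begin{equation}\label{eq:close}
\big|\langle E_x,GE_x\rangle-\langle F_x,GF_x\rangle\big|\le\eta(2+\eta)\le3\eta\qquad\text{for all }x\in\ball .
\end{equation}

\paragraph{The tensor.}
Regard $\omega$ as a vector in $\R^{d+1}$ with last coordinate zero, let $e_{d+1}$ be the last basis vector, and put
\[
\theta(\xi)=1\big[\|\omega\|_2\le s/6\big]\sum_{k=0}^s\frac{(-i)^k}{k!}\,\omega^{\otimes k}\otimes e_{d+1}^{\otimes(s-k)} .
\]
Then $\|\theta(\xi)\|_F\le e^{s/6}$. Viewing tensors of order $s$ as vectors, define a linear map $Q:(\mathbb C^{d+1})^{\otimes s}\to L^2(\nu)$ by $(Qv)(\xi)=\theta(\xi)^Tv$. We have $F_x=Q\xt^{\otimes s}$, and the Hilbert--Schmidt norm of $Q$ is $(\E\|\theta(\xi)\|_F^2)^{1/2}\le e^{s/6}$.

Let $\Theta$ be the entrywise real part of the matrix $Q^*GQ$, viewed as a tensor of order $2s$. Since $\xt^{\otimes s}$ and $\langle F_x,GF_x\rangle$ are real,
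\[
\langle F_x,GF_x\rangle=\langle\Theta,\xt^{\otimes2s}\rangle,\qquad\|\Theta\|_F\le\|G\|\,\|Q\|_{\mathrm{HS}}^2\le e^{s/3}.
\]
Together with \eqref{eq:quad} and \eqref{eq:close}, this proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:approx}}\label{sec:proofapprox}

Since $f/B\in\F_1$, we may assume $B=1$ and $\eps=1/\kappa$. We first normalize \eqref{eq:class}. Absorbing a translation into $g$, we may assume $\phi_j(0)=0$, and then discard the terms with $a_j=0$ or $w_j=0$. Replace $\phi_j(t)$ by $\phi_j(\|w_j\|_2t)/\|w_j\|_2$, which is again $1$-Lipschitz. Put $\pi_j=\|a_j\|_2\|w_j\|_2$, and rescale $a_j$ and $w_j$ to unit length. After adding a zero term that carries any remaining mass, we obtain
\[
f=g\circ z,\qquad z=\sum_j\pi_ja_jf_j,\qquad f_j(x)=\phi_j(w_j^Tx),
\]
where $\pi$ is a probability vector. On $\ball$ we have $|f_j|\le1$ and $\|z\|_2\le1$. Also $|g(0)|=|f(0)|\le1$, so $|f|\le2$.

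Let $K=\lceil\log_2(4\kappa)\rceil$ and $\rho=2K2^K$, so that $8\kappa\le\rho\le16K\kappa$. By (S1) and (S2), Lemma \ref{lem:multi} applies with $\Gamma=1$. It gives a sketch of $z$ with error $2^{1-K}\le\eps/2$ and cost $\rho^2$. Compose it with $g$ and clip the result to $[-2,2]$. By (S2), we obtain a sketch $(A,\Phi)$ of $f$ with the same error and cost, and with $|\Phi|\le2$. In particular,
\[
\big|f(x)-\E_{(A,\Phi)}\E_\zeta\Phi(Ax+\zeta)\big|\le\eps/2\qquad\text{for all }x\in\ball .
\]

For each value of $(A,\Phi)$, apply Lemma \ref{lem:smooth} to $\Phi/2$ with
\[
\eta=\frac1{12\kappa},\qquad s=\Big\lceil12\rho\sqrt{\ln(24\kappa)}\Big\rceil .
\]
The condition $s\ge\log_2(1/\eta)$ holds because $\rho\ge8\kappa$. Let $\Theta$ be twice the expectation of the resulting tensor, and let $N=2s$. Then $\|\Theta\|_F\le2e^{N/6}$, and the total error on $\ball$ is at most $\eps/2+6\eta=\eps$. Finally, $N$ depends only on $\kappa$ and satisfies $40\le N\le C\kappa\log^{3/2}\kappa$. \qed

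\subsection{Proof of Theorem \ref{thm:main}}

Put $\eps'=\eps/6$ and $N=N(6\kappa)$. Choose $C$ so that $T\ge144\,\kappa\,2^N$. Fix $f\in\F_B$ whose risk is within $\eps'$ of the infimum. Theorem \ref{thm:approx} gives a polynomial $p(x)=\langle\Theta,\xt^{\otimes N}\rangle$ with $|f-p|\le\eps'$ on $\ball$ and $\|\Theta\|_F\le2Be^{N/6}$. We may take $\Theta$ symmetric, since symmetrization does not increase its norm.

\paragraph{The polynomial as an average of Gaussian neurons.}
This step is the usual Hermite analysis of random features; see \cite{DFS}. Let $u\sim\mathcal N(0,I_{d+1})$ have density $\gamma$, let $Z\sim\mathcal N(0,1)$, and let $\mathrm{He}_N$ be the monic Hermite polynomial of degree $N$. The function
\[
H(u)=(-1)^N\langle\Theta,\nabla^N\gamma(u)\rangle/\gamma(u)
\]
is a polynomial of degree at most $N$, with degree-$N$ part $\langle\Theta,u^{\otimes N}\rangle$. Integrating by parts $N$ times gives
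\[
\E H(u)^2=N!\,\|\Theta\|_F^2,\qquad
\E\big[H(u)\chi(v^Tu)\big]=\langle\Theta,v^{\otimes N}\rangle\,\E\big[\mathrm{He}_N(Z)\chi(Z)\big]
\]
for unit vectors $v$ and polynomials $\chi$. By density, the second identity holds whenever $\E\chi(Z)^2<\infty$.

Two integrations by parts give $\mu_N:=\E[\mathrm{He}_N(Z)(Z)_+]=\mathrm{He}_{N-2}(0)/\sqrt{2\pi}$. As $N$ is even, $|\mu_N|=(N-3)!!/\sqrt{2\pi}$. Define $\alpha(u)=2^{(N-1)/2}H(u)/\mu_N$. For $\|x\|_2=1$ we can take $v=\xt/\sqrt2$, and we obtain
\begin{equation}\label{eq:rf}
p(x)=\E\big[\alpha(u)(\xt^Tu)_+\big].
\end{equation}
Moreover, $N!/((N-3)!!)^2=N(N-1)\,(N-2)!!/(N-3)!!\le N^3$. Using $N\ge40$ in the last step,
\begin{equation}\label{eq:alpha}
\big(\E\alpha(u)^2\big)^{1/2}\le2\sqrt\pi\,N^{3/2}\big(\sqrt2\,e^{1/6}\big)^NB\le2^NB .
\end{equation}

\paragraph{A good feasible point.}
Set $v_i=(\alpha(u_i))_+u_i/P$ and $v_i'=(-\alpha(u_i))_+u_i/P$. These are nonnegative multiples of $u_i$, so they satisfy the cone constraints. The corresponding network is
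\[
f_0(x)=\frac1P\sum_{i=1}^P\alpha(u_i)(\xt^Tu_i)_+ .
\]
By \eqref{eq:alpha} and the Cauchy--Schwarz inequality,
\[
\E\sum_i\big(\|v_i\|_2+\|v_i'\|_2\big)\le2^NB\sqrt{d+1}\le\delta R/4 .
\]
By Markov's inequality, the point is feasible except with probability $\delta/4$.

Gaussian hypercontractivity states that $\|\alpha\|_{L^4}\le3^{N/2}\|\alpha\|_{L^2}$ for polynomials of degree at most $N$ \cite{Jan}. Also $\E(\xt^Tu)_+^4=6$. By \eqref{eq:rf}, for every unit vector $x$,
\[
\E\big(f_0(x)-p(x)\big)^2\le\frac{\E[\alpha(u)^2(\xt^Tu)_+^2]}{P}\le\frac{\sqrt6\cdot12^NB^2}{P}\le\Big(\frac{\delta\eps'}4\Big)^2 .
\]
Now average over $x$ and apply Markov's inequality. Except with probability $\delta/4$, we have $\E_x|f_0(x)-p(x)|\le\eps'$. Since the loss is $1$-Lipschitz, this implies
\begin{equation}\label{eq:f0}
\risk(f_0)\le\risk(f)+2\eps' .
\end{equation}

\paragraph{Generalization.}
Let $\mathcal G_R$ be the set of all networks \eqref{eq:out} with $\sum_i(\|v_i\|_2+\|v_i'\|_2)\le R$, and let $\risk_n$ be the empirical risk. Subtracting $\ell(0,y)$ from the loss changes neither differences of risks nor differences of objective values. We may therefore assume $\ell(0,y)=0$.

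Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. The contraction principle \cite[Theorem 4.12]{LT} states that composing with $1$-Lipschitz maps that fix zero increases the expected absolute supremum of a Rademacher process by a factor of at most two. We symmetrize, and then apply this principle to the loss and to the ReLU:
\[
\E\sup_{\varphi\in\mathcal G_R}|\risk_n(\varphi)-\risk(\varphi)|
\le4R\,\E\sup_{\|v\|_2\le1}\Big|\frac1n\sum_t\sigma_t(\xt_t^Tv)_+\Big|
\le8R\,\E\Big\|\frac1n\sum_t\sigma_t\xt_t\Big\|_2\le\frac{12R}{\sqrt n}.
\]
By the choice of $R$ and $n$, the right side is at most $12B\delta/T\le\delta\eps'/2$. Hence the supremum is at most $\eps'$ except with probability $\delta/2$.

With probability at least $1-\delta$, all three events occur. Then
\[
\risk(\hat f)\le\risk_n(\hat f)+\eps'\le\risk_n(f_0)+2\eps'\le\risk(f_0)+3\eps'\le\risk(f)+5\eps'\le\inf_{\F_B}\risk+\eps,
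\]
where the fourth inequality is \eqref{eq:f0}. \qed

\section{Concluding Remarks}

We showed that a convex program designed for two-layer networks competes with norm-bounded networks of every depth, and that the exponent in its size is optimal up to logarithmic factors. Once the first two layers have bounded Frobenius norm, the rest of the network affects the polynomial degree only through its Lipschitz constant.

Three questions remain open. We do not know whether the factor $\log^{3/2}\kappa$ in Theorem \ref{thm:approx} can be removed. We have not closed the gap between $\kappa^{2/3}$ and $\kappa$ for ReLU networks with Frobenius bounds in all layers. Finally, for a convolutional layer our bound charges the Frobenius norm of the whole linear map, and it would be useful to know what holds when only the filter is charged.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:lower}}

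\paragraph{The points.}
Let $d=r$ and $M=\lfloor e^{r/64}\rfloor$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm1/\sqrt r\}^r$ have inner product larger than $1/4$ in absolute value with probability at most $2e^{-r/32}$. Since $M(M-1)e^{-r/32}<1$, there are unit vectors $x_1,\dots,x_M$ with $|x_i^Tx_j|\le1/4$ for $i\ne j$.

\paragraph{The networks.}
Fix $\lambda>0$. For each $S\subseteq\{1,\dots,M\}$ we construct a ReLU network $f_S$ with
\begin{equation}\label{eq:shatter}
f_S(0)=0,\qquad f_S(x_i)=\frac\lambda4\,1[i\in S].
\end{equation}
For $S=\emptyset$ take the zero network. Otherwise put $a_i=(x_i,-1)/\sqrt2\in\R^{r+1}$ and $\beta=1/(2\sqrt2)$. Let $\Pi_i$ be the Euclidean projection onto the halfspace $\{z:a_i^Tz\le\beta\}$. Then
\[
\Pi_i(x_i,0)=(\tfrac34x_i,\tfrac14).
\]
For $j\ne i$, both $(x_j,0)$ and $(\frac34x_j,\frac14)$ lie in this halfspace, and so does the origin. Start from $(x,0)$, apply $\Pi_i$ for each $i\in S$ in turn, and output $\lambda$ times the last coordinate. This function satisfies \eqref{eq:shatter}.

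To realize it as a network, let $O_i$ be an orthogonal matrix with first row $-a_i^T$, and let $b=(\beta,1,\dots,1)$. The projections map the unit ball into itself, and on that ball
\[
\Pi_i(z)=O_i^T\big((O_iz+b)_+-b\big).
\]
Let the first layer compute $((x,0)+\mathbf 1)_+=(x,0)+\mathbf 1$, so that $\|W_1\|_F=\sqrt r$. Use one further hidden layer for each projection, merging consecutive affine maps. All further hidden weight matrices are then orthogonal, and the output weights have norm $\lambda$. Therefore
\[
B(f_S)\le\lambda(r+1),\qquad\|W_1\|_F\prod_{l\ge2}\|W_l\|_2\le\lambda\sqrt r .
\]

\paragraph{The sample bound.}
Take $\lambda=32\eps$. For the first statement take $r=\lfloor\kappa/32\rfloor-1$, and for the second take $r=\lfloor(\kappa/32)^2\rfloor$. In each case every $f_S$ lies in the class under consideration.

Let $S$ be uniformly random, let $x$ be uniform on the $M$ points, and let $y=f_S(x)$. The best risk in the class is zero. Clipping predictions to $[0,\lambda/4]$ can only lower the risk, so we may assume that the learner's risk is at most $\lambda/4$.

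Suppose that $n\le M/2$. At least half of the points are unseen. Given the sample, the label of each unseen point is uniform on $\{0,\lambda/4\}$. The expected risk is therefore at least $\lambda/16$. On the other hand, a successful learner has expected risk at most
\[
\frac78\cdot\frac\lambda{32}+\frac18\cdot\frac\lambda4=\frac{15\lambda}{256}<\frac\lambda{16}.
\]
Hence $n>M/2$, which proves both statements. \qed

\subsection{Proof of Proposition \ref{prop:sq}}

Let $x$ be uniform on $\{\pm1/\sqrt r\}^r$ and let $\lambda=4\eps$. For $S\subseteq\{1,\dots,r\}$ put
\[
t(x)=\sum_{i\in S}\frac{1+\sqrt r\,x_i}2,\qquad\chi_S(x)=(-1)^{t(x)},\qquad y=\lambda\chi_S(x).
\]
The linear part of $t$ has norm at most $r/2$. We first exhibit a network in the class with risk at most $\lambda/2$.

For $\phi(t)=|t|$, choose $k\ge1$ with $2^k\ge r$. Apply the maps $t\mapsto|t-2^j|$ for $j=k-1,\dots,0$. Their composition $\Delta$ maps $[0,2^k]$ into $[0,1]$. It equals $1$ at even integers and $0$ at odd integers. The network $f=\lambda(2\Delta(t)-1)$ has zero risk, satisfies $|f(0)|\le\lambda$, and has norm product at most $\lambda r\le B$.

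For $\phi(t)=(t)_+$, let $I$ be the smallest interval with integer endpoints that contains $[|S|/2-\sqrt r,\,|S|/2+\sqrt r]$. It contains $m\le5\sqrt r$ integers. Interpolate $\lambda(-1)^t$ linearly between them, and extend by constants outside $I$. The result is a constant plus $m$ neurons $(t-j)_+$, with coefficients of size at most $4\lambda$. It is bounded by $\lambda$, and its norm product is at most
\[
\frac{r\sqrt m}2\cdot4\lambda\sqrt m\le10\lambda r^{3/2}\le B .
\]
Since $t(x)$ has variance at most $r/4$, it lies outside $I$ with probability at most $1/4$. The risk is therefore at most $\lambda/2$.

In both cases a successful output $\hat f$ has risk at most $3\lambda/4$. After clipping $\hat f$ to $[-\lambda,\lambda]$, this gives $\E[\hat f\chi_S]\ge\lambda/4$. By Parseval's identity, a fixed output succeeds for at most $16$ sets $S$.

Any query can be written as $\varphi_0(x)+(y/\lambda)\varphi_1(x)$ with $|\varphi_1|\le1$. Again by Parseval's identity, the answer $\E\varphi_0$ is within the tolerance for all but at most $2^{r/2}$ sets $S$. Let the oracle give this answer whenever it is valid. For each value of its random seed, an algorithm that makes $k$ queries then succeeds for at most $k2^{r/2}+16$ of the $2^r$ sets. Success probability $1/2$ forces $k\ge2^{r/2-2}$ once $r\ge6$. \qed

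\subsection{Proof of Proposition \ref{prop:path}}

We may take $B=1$. All functions in the classes $\mathcal P_l$ are bounded by $1$ on $\ball$. Let $K=\lceil\log_2(2\kappa)\rceil+h$. We claim that for $0\le l\le h$ and $1\le k\le K-l$, every function in $\mathcal P_l$ has a sketch of error $2^{-k}$ and cost $(16K^2)^l4^k$.

For $l=0$ this is (S1). For $l\ge1$, write the function as $\sum_j|\alpha_j|\,\mathrm{sign}(\alpha_j)\,\phi_j(f_j)$, adding a zero term if $\|\alpha\|_1<1$. By induction and (S2), Lemma \ref{lem:multi} applies with $k+1\le K-l+1$ levels and $\Gamma=(16K^2)^{l-1}$. It gives error $2^{-k}$ and cost
\[
4(k+1)^2\,\Gamma\,4^{k+1}\le(16K^2)^l4^k,
\]
which proves the claim.

Taking $l=h$ and $k=K-h$ yields a sketch of error at most $\eps/2$ and cost at most $\rho^2$, where $\rho=4\kappa(4K)^h$. Clip its output to $[-2,2]$ and apply Lemma \ref{lem:smooth} as in Section \ref{sec:proofapprox}. This gives the conclusion of Theorem \ref{thm:approx} with
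\[
N=2\big\lceil12\rho\sqrt{\ln(24\kappa)}\big\rceil\le C_h\,\kappa\log^{h+1/2}\kappa .
\]
The proof of Theorem \ref{thm:main} uses the class only through that conclusion, so it applies unchanged. \qed

\end{document}
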